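\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sol}{\widehat{\omega}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{How a Common Factor Turns L-infinity Synthetic Control\\ into a Lasso around Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L_\infty$-penalized synthetic control was proposed as a compromise between synthetic control and Difference-in-Differences (DID). Yet the penalty does not refer to equal weights, and with uncorrelated controls it can only halve the effective number of parameters. We ask what draws it toward DID, and how much this is worth. We study $J$ controls driven by $r$ factors with arbitrary paths and by i.i.d.\ Gaussian shocks. An $r$-dimensional convex program in the loadings gives a number $D$. To first order when $r=o(D)$, it is the number of pre-treatment periods needed for noise-free recovery of the weights. In longer panels it is also the best-tuned estimator's squared pre-treatment error, in units of the noise variance, at small noise. For equal weights, $D$ is $J/2$ without a factor, asymptotically $(3J^2/2\pi)^{1/3}$ with evenly spread loadings, and asymptotically $2\log J$ with unit loadings. In the two-way fixed effects model, suppose all but $k$ weights equal the largest one, whose size is unrestricted. If $k\to\infty$, $k=o(J)$ and $k\log(J/k)=o(T_0)$, an explicit penalty level comes within any factor above one of the post-treatment error $2\sigma^2k\log(J/k)/T_0$. Under Gaussian errors, no estimator improves this constant.
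\end{abstract}

\section{Introduction}

Comparative case studies estimate the untreated path of one unit by a weighted average of $J$ control units. DID gives every control the same weight. The synthetic control (SC) method \cite{ADH} chooses the weights from $T_0$ pre-treatment periods, and usually concentrates them on a few controls. Both fit in the regression framework of Doudchenko and Imbens \cite{DI}. Within that framework, Wang, Xing and Ye \cite{WXY} propose to penalize the largest absolute weight, alone or together with the $L_1$ norm. They present the result as a middle ground between DID and SC, derive its limit distribution for fixed $J$, and leave open the case $J\ge T_0$.

There is a puzzle in this proposal. The $L_\infty$ norm treats all $2^J$ vectors $(\pm c,\dots,\pm c)$ alike, so it has no preference for the one that DID uses. Moreover, what is known about this norm is discouraging. With independent, centered Gaussian regressors, recovering a vector whose entries all have the same magnitude takes $J/2$ observations \cite{DT,MR,ALMT}. A sparse vector takes only a multiple of $\log J$. On this evidence, denseness saves a factor of two and is of no use in short panels.

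We therefore ask: \emph{when DID is nearly right, does the $L_\infty$ estimator notice, and how many periods does it need?} It does notice, because control units move together. If they share a trend, the penalty is exactly a Lasso penalty on the amounts by which the weights fall short of the largest one (Proposition~\ref{prop:lasso}). The method is then a sparse one, in which the sparse object is the departure from DID.

Our main results measure this effect in a factor model with i.i.d.\ Gaussian idiosyncratic shocks. Let $\beta_j$ be the loadings of control $j$, and let $\psi(x)=\EE(Z-x)_+^2$ for a standard normal $Z$. When the true weights are equal, the number $J/2$ is replaced by
\[
D=\min_{v\in\RR^r}\Big\{|v|^2+\sum_{j=1}^J\psi(\beta_j^\top v)\Big\}.
\]
This is a support vector machine objective with a smoothed squared hinge loss. It is small when the loadings lie well inside a half-space. Theorem~\ref{thm:upper} bounds the post-treatment error at any noise level, provided the panel is longer than a version of $D$ that depends on the tuning. Theorem~\ref{thm:sharp} shows that $\sqrt D$ is exact up to a term of order $\sqrt r$, both as a recovery threshold and as a small-noise pre-treatment error. Theorem~\ref{thm:did} shows that in the two-way fixed effects model, the estimator is asymptotically minimax, with the sharp constant, for DID with $k$ exceptions. There $J$ may be far larger than $T_0$. We also give a panel in which the $L_1+L_\infty$ penalty needs $O(\log J)$ periods, while each of its components needs about $J/2$ or more.

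The closest earlier result is due to Flinth and Keiper \cite{FK}. They recover a vector in $\{0,1\}^J$ with $k$ zeros from order $k\log J$ measurements, using the known box $[0,1]^J$ and a matrix with i.i.d.\ bounded entries of nonzero mean. In our terms, this is one factor with equal loadings and a known largest weight. Slawski and Hein \cite{SH} and Meinshausen \cite{Mei} show that nonnegative least squares regularizes itself on positively correlated designs. Proposition~\ref{prop:lasso} adapts their idea, and their work anticipates the order $k\log J/T_0$. These papers give upper bounds. We allow an unknown largest weight and arbitrary loadings, and we obtain matching upper and lower bounds, with constants.

For i.i.d.\ Gaussian rows, general theory expresses thresholds and risks through the statistical dimension of a cone \cite{ALMT,OTH,OH}. Our task is to evaluate that dimension under a factor structure, and to allow arbitrary factor paths. We use Gaussian comparison \cite{TOH} as in \cite{OTH}. We then use Gromov's waist inequality \cite{Gro,Kla} to exchange a minimum and an expectation, at a cost that does not depend on the loadings. The resulting formula has the same form as the separability threshold of Cand\`es and Sur \cite{CS} for logistic regression.

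Section~\ref{sec:method} presents the model and interprets the penalty through two propositions. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:ex} evaluates $D$ in examples, and Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Method}\label{sec:method}

Unit $0$ is treated after period $T_0$, and units $1,\dots,J$ are controls. With $Y_t=(Y_{1t},\dots,Y_{Jt})$, the untreated outcomes are
\[
Y_{0t}(0)=\mu^0+Y_t\omega^0+u_t,\qquad Y_{jt}=a_j+F_t\beta_j+\varepsilon_{jt}.
\]
Here $F_t$ is a row of $r$ factors and $\beta_j\in\RR^r$. The case $F_t\beta_j=bF_t$ is the two-way fixed effects model. We write $|\cdot|$ for the Euclidean norm.

\subsection{Penalized Regression in a Factor Panel}

Fitting an unpenalized intercept amounts to projecting the pre-treatment series on the orthogonal complement of the constants. In an orthonormal basis of that space, of dimension $n=T_0-1$, the data become
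\[
y=Y\omega^0+u,\qquad Y=FB^\top+E,
\]
where $B$ is the $J\times r$ matrix with rows $\beta_j^\top$. For $\lambda\ge0$, the estimator is any solution
\begin{equation}\label{eq:est}
\sol_\lambda\in\arg\min_{\omega}\ \tfrac12|y-Y\omega|^2+\lambda P(\omega).
\end{equation}
The penalties of \cite{WXY} are $P(\omega)=\alpha\|\omega\|_1+(1-\alpha)\|\omega\|_\infty$, and $\alpha=0$ gives the $L_\infty$ estimator. Unless stated otherwise, $P$ may be any polyhedral norm.

\begin{assumption}\label{as:factor}
The shocks $\varepsilon_{jt}$ are i.i.d.\ $N(0,1)$, and independent of the factors and of the errors $u_t$. The matrix $F$ has rank $r$, with $1\le r<n$, and is normalized so that $F^\top F=nI_r$.
\end{assumption}

The entries of $E$ are then i.i.d.\ $N(0,1)$. The normalization only rescales $B$, and $B=0$ is allowed. We condition on $F$ and $u$, so the factors may be stationary, trending or integrated.

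For $h=\sol_\lambda-\omega^0$, the \emph{pre-treatment error} is $|Yh|^2$. The \emph{post-treatment error} is
\[
\|h\|_\Sigma^2=|h|^2+|B^\top h|^2,\qquad \Sigma=I+BB^\top .
\]
Suppose that a post-treatment factor, centered at its pre-treatment mean, has identity second moment. Then $\|h\|_\Sigma^2$ is, within a factor $1+1/T_0$, the mean square of the error that estimating the weights adds to that period's estimated treatment effect.

\subsection{Interpretation of the Penalty}

Call $f\in\RR^n$ a \emph{common trend} if $p=Y^\top f$ has positive entries that sum to one. By Gordan's alternative, one exists exactly when no convex combination of the controls is constant over the pre-treatment periods.

\begin{proposition}\label{prop:lasso}
Let $f$ be a common trend. Write $\omega=c\one-x$, where $c=\|\omega\|_\infty$, so that $x\ge0$. Then, up to a constant not depending on $\omega$,
\[
\tfrac12|y-Y\omega|^2+\lambda\|\omega\|_\infty=\tfrac12\big|y-\lambda f-cY\one+Yx\big|^2+\lambda\sum_{j=1}^Jp_j|x_j| .
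\]
\end{proposition}

On the right, the response is shifted along the trend, the DID regressor $Y\one$ has no penalty, and the shortfalls $x_j$ have a weighted Lasso penalty. Thus the preference for DID comes from the data.

The next proposition reduces the error to a distance. It is a version of known facts about proximal estimators \cite{OH,Bel}. Define the polyhedral cones
\[
N=\bigcup_{\tau\ge0}\tau\,\partial P(\omega^0),\qquad K=\{g\in\RR^n:Y^\top g\in N\}.
\]

\begin{proposition}\label{prop:dist}
Let $Y$ be any matrix.

\noindent\textbf{(a)} If $Y^\top g\in\lambda\,\partial P(\bar\omega)$ for some $\bar\omega$, then
\[
|Y(\sol_\lambda-\omega^0)|^2\le|Y(\bar\omega-\omega^0)|^2+|u-g|^2.
\]
In particular, $\inf_\lambda|Y(\sol_\lambda-\omega^0)|\le\dist(u,K)$.

\noindent\textbf{(b)} Suppose that $\omega^0$ minimizes $P(\omega)$ subject to $Y\omega=Y\omega^0$. Then there is $e_0=e_0(Y,\omega^0)>0$ such that, for all $u$ and $\lambda$,
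\[
|Y(\sol_\lambda-\omega^0)|\ge\min\{e_0,\dist(u,K)\}.
\]
\end{proposition}

Part (b) covers every tuning rule, including one that knows $\omega^0$. Part (a) shows that exact ties are not needed for the pre-treatment upper bound: one may compare with a nearby tied vector $\bar\omega$ and pay the approximation error.

\section{Theoretical Results}\label{sec:theory}

Throughout, $C$ is a sufficiently large absolute constant and $z\sim N(0,I_J)$.

\begin{definition}
For a nonempty closed convex set $\Lambda\subset\RR^J$, let
\[
D(\Lambda)=\min_{v\in\RR^r}\big\{|v|^2+\EE\dist^2(z+Bv,\Lambda)\big\}.
\]
The \emph{effective dimension} of $\omega^0$ is $D=D(N)$.
\end{definition}

For the $L_\infty$ penalty and $\omega^0\ne0$, let $S=\{j:|\omega_j^0|=\|\omega^0\|_\infty\}$ and let $s_j$ be the sign of $\omega^0_j$. Then $N$ consists of the vectors $p$ with $s_jp_j\ge0$ on $S$ and $p_j=0$ off $S$. Hence
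\begin{equation}\label{eq:D}
D=\min_{v\in\RR^r}\Big\{|v|^2+\sum_{j\in S}\psi(s_j\beta_j^\top v)+\sum_{j\notin S}\big(1+(\beta_j^\top v)^2\big)\Big\}.
\end{equation}
At $v=0$, each tied control costs one half and each other control costs one. The factors let the estimator lower the first cost toward zero, at the price $|v|^2$ plus a charge for each untied control.

\subsection{Results for a Given Tuning Parameter}

For $u\ne0$ and $t\ge1$, put
\[
\sigma_u=\frac{|u|}{\sqrt n},\qquad \zeta=\frac{|F^\top u|}{|u|},\qquad \Delta=C(\sqrt r+\zeta+t).
\]
Suppose that the errors are centered, stationary and ergodic, have a bounded spectral density, and are independent of the factors. Then $\sigma_u$ tends to their standard deviation and $\zeta=O_P(\sqrt r)$.

\begin{theorem}[Post-treatment error]\label{thm:upper}
Let Assumption~\ref{as:factor} hold, fix $\lambda\ge0$, and put $\tau=\lambda/|u|$ and
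\[
x=\frac{\sqrt{D(\tau\,\partial P(\omega^0))}+\Delta}{\sqrt n}.
\]
If $x<1$, then with probability at least $1-Ce^{-t^2/2}$, every solution of \eqref{eq:est} satisfies
\[
\|\sol_\lambda-\omega^0\|_\Sigma\le\sigma_u\,\frac{x}{1-x^2}.
\]
Moreover, some $\tau\ge0$, depending only on $B$ and $\partial P(\omega^0)$, satisfies
\[
\sqrt{D(\tau\,\partial P(\omega^0))}\le\sqrt D+3\sqrt{r+1}.
\]
\end{theorem}

Thus, if $r+\zeta^2=o(D)$ and $D=o(n)$, a suitable $\lambda$ gives post-treatment error at most $(1+o_P(1))\sigma_u^2D/n$. The number of controls enters only through $D$.

\subsection{Results for the Best Tuning Parameter}

\begin{theorem}[Sharpness of $D$]\label{thm:sharp}
Let Assumption~\ref{as:factor} hold and let $\omega^0\ne0$. Consider the noise-free problem
\begin{equation}\label{eq:free}
\min_\omega P(\omega)\quad\text{subject to}\quad Y\omega=Y\omega^0 .
\end{equation}
The following hold with probability at least $1-Ce^{-t^2/2}$.

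\noindent\textbf{(a)} If $\sqrt n\ge\sqrt D+\Delta$, then $\omega^0$ is the unique solution of \eqref{eq:free}. Furthermore, when the error vector is $\kappa u$,
\begin{align*}
\inf_{\lambda\ge0}|Y(\sol_\lambda-\omega^0)|&\le\kappa\sigma_u(\sqrt D+\Delta)&&\text{for all }\kappa>0,\\
\inf_{\lambda\ge0}|Y(\sol_\lambda-\omega^0)|&\ge\kappa\sigma_u(\sqrt D-\Delta)&&\text{for all sufficiently small }\kappa>0 .
\end{align*}

\noindent\textbf{(b)} If $\sqrt n\le\sqrt D-C(\sqrt r+t)$, then $\omega^0$ is not a solution of \eqref{eq:free}.
\end{theorem}

Problem \eqref{eq:free} does not involve $u$, so for the recovery statement one may take $u$ orthogonal to $F$, which gives $\zeta=0$. When $r=o(D)$, the threshold is therefore $n=(1+o(1))D$, whatever the size and geometry of the loadings.

The lower bound in (a) also applies at a fixed noise level once the panel is long. For the $L_\infty$ penalty, let $G=\|\omega^0\|_\infty-\max_{j\notin S}|\omega_j^0|$, with an empty maximum equal to zero. If $|h|<G/2$, then $\partial P(\omega^0+h)\subset\partial P(\omega^0)$. So when $Y$ has full column rank, $e_0$ in Proposition~\ref{prop:dist} can be taken to be $G/2$ times the least singular value of $Y$.

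\subsection{Results for DID with a Few Exceptions}

Let $\Theta_k$ be the set of vectors $\omega$ with $\omega_j=\|\omega\|_\infty$ for all but at most $k$ indices. It contains the DID weights on any $J-k$ of the controls. The common value and the exceptional indices are unknown, and the exceptional weights may be zero or negative.

\begin{assumption}\label{as:did}
There is one factor, and $0<b_1\le\beta_j\le b_2$ for all $j$, with $b_2/b_1$ bounded. Along the sequence of panels,
\[
k\to\infty,\qquad k/J\to0,\qquad kb_1^2\to\infty,\qquad k\log(J/k)/n\to0 .
\]
The errors satisfy $\sigma_u/\sigma\to1$ in probability and $\zeta=O_P(1)$.
\end{assumption}

\begin{theorem}[Minimax optimality]\label{thm:did}
Let Assumptions~\ref{as:factor} and~\ref{as:did} hold, let $P=\|\cdot\|_\infty$, and fix $\epsilon\in(0,1)$.

\noindent\textbf{(a)} Take $\lambda=(1+\epsilon)\,\sigma\sqrt{2n\log(J/k)}\,\sum_j\beta_j/b_1$. Then, uniformly over $\omega^0\in\Theta_k$,
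\[
\|\sol_\lambda-\omega^0\|_\Sigma^2\le(1+o_P(1))(1+\epsilon)^2\,\frac{b_2^2}{b_1^2}\cdot\frac{2\sigma^2k\log(J/k)}{n}.
\]

\noindent\textbf{(b)} Suppose that all loadings are equal and that $u\sim N(0,\sigma^2I_n)$ is independent of $F$. Then every estimator $\widetilde\omega$, even one that knows $F$, $B$ and $\sigma$, satisfies
\[
\sup_{\omega^0\in\Theta_k}\PP\Big(\|\widetilde\omega-\omega^0\|_\Sigma^2\ge(1-\epsilon)\frac{2\sigma^2k\log(J/k)}{n}\Big)\to1 .
\]
\end{theorem}

With equal loadings the two bounds match. The penalty level is then $(1+\epsilon)\sigma J\sqrt{2n\log(J/k)}$, which is $J$ times the usual Lasso level and does not depend on the strength of the factor. The same estimator with no factor cannot recover these weights from noise-free data until $n$ is about $J/2$.

The bound carries over to the average treatment effect over $T_1$ post-treatment periods. Its estimate differs from the one that uses $\omega^0$ by
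\[
-(\bar F_{\rm post}-\bar F_{\rm pre})B^\top h-(\bar\varepsilon_{\rm post}-\bar\varepsilon_{\rm pre})h,
\]
where bars denote time averages. Put $q^2=T_0^{-1}+T_1^{-1}$. Gaussian means are independent of the centered shocks, so given $h$ the second term is $N(0,q^2|h|^2)$. If $|\bar F_{\rm post}-\bar F_{\rm pre}|=O_P(q)$, Theorem~\ref{thm:did}(a) makes the whole difference $o_P(\sigma q)$.

\section{Illustrative Examples}\label{sec:ex}

The first three examples use the $L_\infty$ penalty. The calculations are in Appendix~\ref{app:ex}.

\medskip\noindent\textbf{Illustrative Example 1 (no alignment).} Suppose that all weights have the same magnitude, and that the signed loadings $s_j\beta_j$ come in opposite pairs or vanish. Then $D=J/2$, however strong the factors are. The factors help only if they align with the signs of the weights.

\medskip\noindent\textbf{Illustrative Example 2 (two-way fixed effects).} Let $\beta_j=b$ for all $j$. Suppose that exactly $k\ge0$ weights are untied and that the tied weights are positive. If $k+b^{-2}=o(J)$, then
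\[
D\sim2(k+b^{-2})\log\frac{J}{k+b^{-2}} .
\]
Any factor with $Jb^2\to\infty$ therefore gives $D=o(J)$ when $k=o(J)$. For pure DID weights and $b=1$, we have $D\sim2\log J$. The Lasso has $D\ge J-1$ at these weights.

\medskip\noindent\textbf{Illustrative Example 3 (evenly spread loadings).} Let the weights be equal and positive, and let $\beta_j=j/J$, as for the second factor in the simulations of \cite{WXY}. Then
\[
D\sim\Big(\frac{3J^2}{2\pi}\Big)^{1/3}.
\]
The controls with loadings near zero raise the order from $\log J$ to $J^{2/3}$.

\medskip\noindent\textbf{Illustrative Example 4 ($L_1+L_\infty$).} Let $r=1$ and fix $0<\gamma<b$. Suppose that $\omega^0$ is a positive constant on a set $A$ of $J/2$ controls and zero elsewhere. Suppose also that $\beta_j\ge b+\gamma$ on $A$ and $|\beta_j|\le b-\gamma$ off $A$. Then $D\ge J/2$ for $\alpha=0$ and $D\ge J/2-1$ for $\alpha=1$. For some intermediate $\alpha$, however, $D=O(\log J)$. The combined penalty finds the right DID control group from exponentially fewer noise-free periods than either component.

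\section{Discussion}\label{sec:disc}

What the $L_\infty$ penalty gains from denseness depends on how the tied weights align with the factor loadings. Formula \eqref{eq:D} covers the whole range, from a factor of two to a factor of order $J/\log J$. Unequal shock variances are also covered by Theorems~\ref{thm:upper} and~\ref{thm:sharp}. Dividing each control by its shock standard deviation turns the penalty into another polyhedral norm with the same cone $N$, so \eqref{eq:D} holds with the loadings divided likewise.

The results have three limits. First, the proofs use Gaussian shocks that are independent across controls and time. Second, the lower bound in Theorem~\ref{thm:sharp} concerns the pre-treatment error at small noise, and the one in Theorem~\ref{thm:did} lets the largest weight be of order $\sigma\sqrt{\log(J/k)/n}$. If the weights are known to be much smaller, the upper bounds remain valid but can be conservative. Third, the penalty level in Theorem~\ref{thm:did} uses $\sigma$, $k$ and, when they differ, the relative loadings. We have not analyzed cross-validation, and we report no simulations.

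\appendix

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
Since $\sum_jp_j=1$, we have $c=p^\top\omega+p^\top x=\ip{f}{Y\omega}+\sum_jp_j|x_j|$. Completing the square shows that $\frac12|y-Y\omega|^2+\lambda\ip{f}{Y\omega}$ equals $\frac12|y-\lambda f-Y\omega|^2$ plus a constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
Put $\hat\theta=Y\sol_\lambda$, $\bar\theta=Y\bar\omega$, $\theta^0=Y\omega^0$ and $\hat g=y-\hat\theta$. The first-order condition is $Y^\top\hat g\in\lambda\,\partial P(\sol_\lambda)$.

(a) Monotonicity of $\partial P$ gives $\ip{\hat g-g}{\hat\theta-\bar\theta}\ge0$. Therefore
\[
2\ip{\hat\theta-\theta^0}{\hat\theta-\bar\theta}\le2\ip{u-g}{\hat\theta-\bar\theta}\le|u-g|^2+|\hat\theta-\bar\theta|^2 .
\]
The left side equals $|\hat\theta-\theta^0|^2+|\hat\theta-\bar\theta|^2-|\bar\theta-\theta^0|^2$, which gives the inequality. For the last claim, take $\bar\omega=\omega^0$ and let $g$ be the projection of $u$ on $K$.

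(b) Let $P^*$ be the dual norm, and let $Q=\{g\in\operatorname{range}Y:P^*(Y^\top g)\le1\}$, which is a polytope. By linear programming duality,
\[
\min\{P(\omega):Y\omega=\theta\}=\max_{g\in Q}\ip{g}{\theta}\qquad\text{for }\theta\in\operatorname{range}Y .
\]
As $Q$ has finitely many vertices, there is $e_0>0$ such that every maximizer for $\theta$ is a maximizer for $\theta^0$ whenever $|\theta-\theta^0|<e_0$.

Let $\lambda>0$ and $|\hat\theta-\theta^0|<e_0$. The first-order condition gives $P^*(Y^\top\hat g/\lambda)\le1$ and $\ip{\hat g/\lambda}{\hat\theta}=P(\sol_\lambda)$. So the projection of $\hat g/\lambda$ on the range of $Y$ is a maximizer for $\hat\theta$, and hence for $\theta^0$. By minimality of $\omega^0$, this means $\ip{Y^\top\hat g/\lambda}{\omega^0}=P(\omega^0)$. Thus $Y^\top\hat g\in\lambda\,\partial P(\omega^0)$ and $\hat g\in K$. If $\lambda=0$, then $Y^\top\hat g=0$ and again $\hat g\in K$. In both cases, $|\hat\theta-\theta^0|=|u-\hat g|\ge\dist(u,K)$.
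\end{proof}

\section{Two Lemmas}

For a nonempty closed convex set $\Lambda$, let $H_\Lambda(h)=\sup_{p\in\Lambda}\ip{p}{h}$ and
\[
W_\Lambda(z)=\min_v\big(|v|^2+\dist^2(z+Bv,\Lambda)\big)^{1/2}.
\]
Since $\min_v\{|v|^2+|x+Bv|^2\}=x^\top\Sigma^{-1}x$, this is the distance from $z$ to $\Lambda$ in the norm dual to $\|\cdot\|_\Sigma$. Hence
\begin{equation}\label{eq:dual}
W_\Lambda(z)=\sup_{\|h\|_\Sigma\le1}\{\ip{z}{h}-H_\Lambda(h)\}.
\end{equation}
The function $W_\Lambda$ is $1$-Lipschitz, because $\Sigma\succeq I$. Also $\EE W_\Lambda^2\le D(\Lambda)$, so Gaussian concentration gives
\begin{equation}\label{eq:Wup}
\PP\big(W_\Lambda>\sqrt{D(\Lambda)}+t\big)\le e^{-t^2/2}.
\end{equation}

For the reverse bound we use Gromov's waist inequality \cite{Gro}, as stated in \cite[Theorem~1.1]{Kla}. If $\ell\le J$, every continuous map $\RR^J\to\RR^\ell$ has a fiber $L$ such that
\[
\PP(\dist(z,L)\le a)\ge\PP(\chi^2_\ell\le a^2)\qquad\text{for all }a>0 .
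\]
In particular, $\EE\dist^2(z,L)\le\ell$.

\begin{lemma}\label{lem:waist}
Let $Q_1,\dots,Q_m\subset\RR^J$ be polytopes. For $\tau\in\RR_+^m$ let $\Lambda_\tau=\sum_i\tau_iQ_i$, and let $M=\bigcup_\tau\Lambda_\tau$. Then
\[
\sqrt{D(M)}\le\inf_\tau\sqrt{D(\Lambda_\tau)}\le(\EE W_M^2)^{1/2}+2\sqrt{r+m}\le\sqrt{D(M)}+2\sqrt{r+m}.
\]
\end{lemma}

\begin{proof}
Only the middle inequality needs proof. If $r+m>J$, it follows from $D(\Lambda_0)\le J$. Otherwise fix $\delta>0$ and let
\[
\Gamma(v,\tau,z)=\big(|v|^2+\delta|\tau|^2+\dist^2(z+Bv,\Lambda_\tau)\big)^{1/2},\qquad W_\delta(z)=\min_{v,\tau}\Gamma(v,\tau,z).
\]
The set $\{(\tau,p):\tau\ge0,\ p\in\Lambda_\tau\}$ is convex. So $\Gamma^2$ is strongly convex in $(v,\tau)$, and it is jointly continuous. Its minimizer is unique and locally bounded in $z$, hence a continuous map $\RR^J\to\RR^{r+m}$.

Let $L$ be the fiber given by the waist inequality, and let $(v_0,\tau_0)$ be the value of the minimizer on $L$. Both $\Gamma(v_0,\tau_0,\cdot)$ and $W_\delta$ are $1$-Lipschitz, and they agree on $L$. Therefore
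\[
\Gamma(v_0,\tau_0,z)\le W_\delta(z)+2\dist(z,L)\qquad\text{for all }z .
\]
Taking $L^2$ norms gives $\sqrt{D(\Lambda_{\tau_0})}\le(\EE W_\delta^2)^{1/2}+2\sqrt{r+m}$. Finally, $W_\delta\downarrow W_M$ as $\delta\downarrow0$, and $W_\delta(z)\le|z|$, so dominated convergence applies.
\end{proof}

Take $m=1$ and $Q_1=\partial P(\omega^0)$. Since $W_N$ has variance at most one, Lemma~\ref{lem:waist} and Gaussian concentration give
\begin{equation}\label{eq:Wtwo}
\PP\big(|W_N-\sqrt D|>2\sqrt{r+1}+1+t\big)\le2e^{-t^2/2}.
\end{equation}

Next we state the comparison that we use. Let $\xi\sim N(0,I_n)$ be independent of $z$. For a fixed $a\in\RR^n$, a compact set $\cH\subset\RR^J$ and a continuous function $q$, put
\[
\Phi=\min_{h\in\cH}\big\{|a-Yh|+q(h)\big\},\qquad
\phi=\min_{h\in\cH}\Big\{\big(\big|a-FB^\top h-|h|\xi\big|-\ip{z}{h}\big)_++q(h)\Big\}.
\]
Write $|a-Yh|=\max_{|g|\le1}\ip{g}{a-FB^\top h-Eh}$. Gordon's min-max theorem and its convex converse \cite[Theorem~3]{TOH} then give, for all $c\in\RR$,
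\begin{equation}\label{eq:cgmt}
\PP(\Phi<c)\le2\PP(\phi<c),\qquad\text{and, if $\cH$ and $q$ are convex,}\qquad\PP(\Phi>c)\le2\PP(\phi>c).
\end{equation}
The strict inequalities on the right follow from the usual form by taking limits in $c$. For $q=0$, both statements extend to a closed convex cone $\cH$, with infima in place of minima. To see this, intersect $\cH$ with growing balls, along which $\Phi$ and $\phi$ decrease to their limits.

\begin{lemma}\label{lem:iso}
Let $\rho(h)=\sqrt n\|h\|_\Sigma$ and $\eta=C_0(\sqrt r+\zeta+t)/\sqrt n$, for a suitable absolute constant $C_0$. With probability at least $1-Ce^{-t^2/2}$, for all $h$ and all scalar multiples $a$ of $u$,
\[
\Big|\,\big|a-FB^\top h-|h|\xi\big|-\sqrt{|a|^2+\rho(h)^2}\,\Big|\le\eta\,\rho(h).
\]
\end{lemma}

\begin{proof}
Split $\xi=\xi_F+\xi_\perp$ into its parts in and orthogonal to the range of $F$. With the stated probability,
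\[
|\xi_F|\le\sqrt r+t,\qquad\big||\xi_\perp|-\sqrt n\big|\le\sqrt r+1+t,\qquad|\ip{\xi}{u}|\le t|u| .
\]
The matrix $U=[F,\xi]/\sqrt n$ is then within $\eta/3$, in operator norm, of $[F/\sqrt n,\ \xi_\perp/|\xi_\perp|]$, which has orthonormal columns. Also $|U^\top u|\le(\eta/3)|u|$.

The vector $w=FB^\top h+|h|\xi$ is the image under $U$ of a vector of length $\rho=\rho(h)$. So its component along $u$ has length at most $\eta\rho/3$, and its component orthogonal to $u$ has length within $2\eta\rho/3$ of $\rho$. The claim follows from the triangle inequality in $\RR^2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Lambda=\tau\,\partial P(\omega^0)$ and $h=\sol_\lambda-\omega^0$. The first-order condition and monotonicity of $\partial P$ give $\ip{u-Yh}{Yh}\ge|u|H_\Lambda(h)$. Equivalently,
\[
|u/2-Yh|^2+|u|H_\Lambda(h)\le|u|^2/4 .
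\]
Since $X^2\ge|u|X-|u|^2/4$ for every real $X$, it follows that
\begin{equation}\label{eq:basic}
|u/2-Yh|+H_\Lambda(h)\le|u|/2 .
\end{equation}
The set of $h$ satisfying \eqref{eq:basic} is convex and contains $0$. It is therefore enough to show that it misses $\cH=\{h:\rho(h)=\rho_*\}$, where $\rho_*=|u|x/(1-x^2)$.

Apply \eqref{eq:cgmt} with $a=u/2$ and $q=H_\Lambda$. Put $x'=\eta+(\sqrt{D(\Lambda)}+t)/\sqrt n$, which is less than $x$ when $C$ is large. By \eqref{eq:dual}, \eqref{eq:Wup} and Lemma~\ref{lem:iso}, with probability at least $1-Ce^{-t^2/2}$,
\[
\phi\ge\sqrt{|u|^2/4+\rho_*^2}-x'\rho_*=|u|/2+(x-x')\rho_* .
\]
The equality uses $\sqrt{|u|^2/4+\rho_*^2}=\frac{|u|}2\cdot\frac{1+x^2}{1-x^2}$. Hence $\Phi>|u|/2$ with the required probability, and then $\rho(h)<\rho_*$. Dividing by $\sqrt n$ gives the error bound. The last assertion is Lemma~\ref{lem:waist} with $m=1$.
\end{proof}

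\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\cC$ be the polar cone of $N$. It contains every $h$ with $P(\omega^0+h)\le P(\omega^0)$. The cone $Y\cC$ is polyhedral and its polar is $K$. Moreau's decomposition gives
\begin{equation}\label{eq:moreau}
\dist^2(u,K)=|u|^2-\dist^2(u,Y\cC).
\end{equation}
By \eqref{eq:dual}, the maximum of $\ip{z}{h}$ over $h\in\cC$ with $\rho(h)\le\rho$ is $w\rho$, where $w=W_N/\sqrt n$. If $w>0$, it is attained with $\rho(h)=\rho$.

\emph{Step 1: the distance to $Y\cC$.} For real $x$, let $[x]$ be its projection on $[0,1]$. Then
\[
V(x):=\inf_{\rho\ge0}\big(\sqrt{1+\rho^2}-x\rho\big)_+=\sqrt{1-[x]^2}.
\]
Apply \eqref{eq:cgmt} with $a=u/|u|$, $\cH=\cC$ and $q=0$. On the event of Lemma~\ref{lem:iso},
\[
V(w+\eta)\le\phi\le V(w-\eta).
\]
When $w=0$, the upper bound comes from $h=0$. Combining this with \eqref{eq:Wtwo}, we find that with probability at least $1-Ce^{-t^2/2}$,
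\begin{equation}\label{eq:sandwich}
V\Big(\frac{\sqrt D+\Delta}{\sqrt n}\Big)\le\frac{\dist(u,Y\cC)}{|u|}\le V\Big(\frac{\sqrt D-\Delta}{\sqrt n}\Big).
\end{equation}

\emph{Step 2: part (a).} Apply the first half of \eqref{eq:cgmt} with $a=0$, $q=0$ and $\cH=\{h\in\cC:\rho(h)=1\}$. On the events of Lemma~\ref{lem:iso} and \eqref{eq:Wup},
\[
\phi\ge1-\eta-\frac{\sqrt D+t}{\sqrt n}.
\]
The right side is a positive constant under the hypothesis of (a). So with the required probability, $Yh\ne0$ for all nonzero $h\in\cC$. This shows that $\omega^0$ is the unique solution of \eqref{eq:free}.

By \eqref{eq:moreau} and \eqref{eq:sandwich}, $\dist(u,K)$ lies between $\sigma_u(\sqrt D-\Delta)$ and $\sigma_u(\sqrt D+\Delta)$. Since $\dist(\kappa u,K)=\kappa\dist(u,K)$, Proposition~\ref{prop:dist} gives both error bounds.

\emph{Step 3: part (b).} Apply Step 1 to an auxiliary vector $u\sim N(0,I_n)$ independent of $E$. For this vector, $\zeta=\sqrt n\,|u_F|/|u|\le4(\sqrt r+t)$ with probability at least $1-Ce^{-t^2/2}$, where $u_F$ is the projection of $u$ on the range of $F$. Indeed, $\zeta\le\sqrt n\le4t$ if $1+t\ge\sqrt n/2$, and otherwise $|u|\ge\sqrt n/2$ with that probability.

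Under the hypothesis of (b), with a large enough constant, the right side of \eqref{eq:sandwich} is then zero. So $\PP(u\notin Y\cC)\le Ce^{-t^2/2}$.

If $\omega^0$ solves \eqref{eq:free}, there is a multiplier $g$ with $Y^\top g\in\partial P(\omega^0)$, and $g\ne0$ because $\omega^0\ne0$. Then $Y\cC$ lies in the half-space $\{\theta:\ip{g}{\theta}\le0\}$, and $u\notin Y\cC$ with conditional probability at least $1/2$. Thus $\omega^0$ solves \eqref{eq:free} with probability at most $2Ce^{-t^2/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:did}}

We use the bounds $\psi(x)\le\frac12e^{-x^2/2}$ and $\EE(Z-x)_+\le e^{-x^2/2}$ for $x\ge0$. Both follow from the inequality $\varphi(x+s)\le e^{-x^2/2}\varphi(s)$, $s\ge0$, for the normal density $\varphi$.

\begin{proof}[Proof of (a)]
Choose a set $S$ of exactly $J-k$ indices with $\omega_j^0=\|\omega^0\|_\infty$, and put $\tau=\lambda/|u|$. The set $\tau\,\partial P(\omega^0)$ contains the simplex
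\[
\Lambda=\Big\{p\ge0:\ p_j=0\text{ off }S,\ \sum_jp_j=\tau\Big\},
\]
so it suffices to bound $D(\Lambda)$. Take $v=\tau/\sum_{j\in S}\beta_j$ and $t_0=b_1v$. By Assumption~\ref{as:did}, uniformly in $S$,
\[
t_0=(1+\epsilon+o_P(1))\sqrt{2\log(J/k)} .
\]
Condition on $F$ and $u$, in the event $t_0^2\ge2\log(J/k)$, whose probability tends to one.

Let $X\in\RR^S$ have entries $z_j+\beta_jv$, with positive and negative parts $X_+$ and $X_-$. Since $t_0\le\beta_jv\le t_0b_2/b_1$ and $Je^{-t_0^2/2}\le k$,
\[
|X_-|=O_P(\sqrt k),\qquad\|X_-\|_1=O_P(k),\qquad|X_+|=O_P(t_0\sqrt J).
\]
Moreover,
\[
\|X_+\|_1=\tau+\sum_{j\in S}z_j+\|X_-\|_1=\tau+O_P(\sqrt J+k),\qquad\tau\ge(J-k)t_0 .
\]
The point $p=\tau X_+/\|X_+\|_1$ lies in $\Lambda$, and
\[
|X-p|\le|X_-|+|X_+|\,\frac{\big|\|X_+\|_1-\tau\big|}{\|X_+\|_1}=O_P(\sqrt k).
\]
The distance from $X$ to $\Lambda$ is a $1$-Lipschitz function of $z$, so its variance is at most one. Its second moment is therefore $O(k)$. Adding $v^2$ and the coordinates outside $S$, we get
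\[
D(\Lambda)\le v^2+k(1+b_2^2v^2)+O(k)=(1+o(1))\,\frac{b_2^2}{b_1^2}\,k\,t_0^2 ,
\]
where we used $kb_1^2\to\infty$ and $t_0\to\infty$. Now apply Theorem~\ref{thm:upper} with $t=k^{1/4}$. We have $\Delta=o_P(\sqrt k)$ and $x=o_P(1)$, which gives the claim.
\end{proof}

\begin{proof}[Proof of (b)]
We use the block prior familiar from sparse regression (see \cite{SC}). Fix a small $\delta>0$, and put
\[
m=\lfloor J/k\rfloor,\qquad a^2=2(1-\delta)\sigma^2\frac{\log m}{n}.
\]
Take $k$ disjoint blocks of $m$ controls. Independently in each block $i$, choose one index $j_i$ uniformly. Set $\omega^0_j=0$ at the chosen indices and $\omega^0_j=a$ elsewhere. Then $\omega^0\in\Theta_k$.

Fix a block $i$, and condition on $F$, $E$ and the other chosen indices. Because the loadings are equal, $y$ is a known vector, not depending on $j_i$, plus $-aE_{j_i}+u$. Here $E_j$ is column $j$ of $E$.

Let $\PP_j$ be the law of $y$ when $j_i=j$, and let $\PP_0$ be its law with the term $-aE_{j_i}$ removed. Under $\PP_j$, the log of $R_j=d\PP_j/d\PP_0$ is $N(\nu_j/2,\nu_j)$, where $\nu_j=a^2|E_j|^2/\sigma^2$. Since $|E_j|^2/n\to1$ in probability and $m\to\infty$, the average over $E$ of $\PP_j(R_j>m^{1-\delta/2})$ tends to zero. This average is the same for all $j$ and $i$.

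Let $\cL$ be the set of indices $j$ in the block with $\widetilde\omega_j<(1-\delta)a$, and put $M=\delta^{-2}+1$. Then
\[
\frac1m\sum_j\PP_j\big(j\in\cL,\ |\cL|\le M\big)\le\frac1m\sum_j\PP_j\big(R_j>m^{1-\delta/2}\big)+\frac{m^{1-\delta/2}M}{m},
\]
and the expectation of the right side tends to zero.

If $j_i\notin\cL$, the squared error in the block is at least $(1-\delta)^2a^2$. If $|\cL|>M$, more than $\delta^{-2}$ indices with true weight $a$ each have an error above $\delta a$, so the squared error is at least $a^2$. Thus the expected fraction of blocks with squared error below $(1-\delta)^2a^2$ tends to zero. By Markov's inequality, under the prior,
\[
\|\widetilde\omega-\omega^0\|_\Sigma^2\ge|\widetilde\omega-\omega^0|^2\ge(1-o_P(1))(1-\delta)^3\,\frac{2\sigma^2k\log m}{n}.
\]
Choose $\delta$ with $(1-\delta)^3>1-\epsilon$, and use $\log m\sim\log(J/k)$.
\end{proof}

\section{Calculations for the Examples}\label{app:ex}

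\noindent\textbf{Example 1.} We have $\psi(x)+\psi(-x)=1+x^2$ and $\psi(0)=1/2$. So \eqref{eq:D} is minimized at $v=0$.

\medskip\noindent\textbf{Example 2.} Put $x=bv$ and $k'=k+b^{-2}$. Then
\[
D=k+\min_x\{k'x^2+(J-k)\psi(x)\}.
\]
The choice $x^2=2\log(J/k')$ gives the upper bound. For the lower bound, recall that $\psi$ is decreasing and that $\log\psi(x)\sim-x^2/2$. If $x\le(1-\delta)\sqrt{2\log(J/k')}$, the second term is eventually at least $k'(J/k')^{\delta/2}$, which is of larger order than the upper bound. For the Lasso at equal weights, $N$ is a ray, so $D\ge J-1$.

\medskip\noindent\textbf{Example 3.} Let $I=\int_0^\infty\psi=\EE Z_+^3/3=\frac13\sqrt{2/\pi}$. For $v>0$, monotonicity of $\psi$ gives
\[
\frac Jv\int_{v/J}^{v}\psi\ \le\ \sum_{j=1}^J\psi(vj/J)\ \le\ \frac{JI}{v}.
\]
The upper bound shows that $D\le\min_{v>0}\{v^2+JI/v\}=3(JI/2)^{2/3}$. So the minimizer in \eqref{eq:D} is $O(J^{1/3})$. It also tends to $+\infty$, since otherwise the sum would be of order $J$ along a subsequence. At the minimizer the sum is therefore $(1+o(1))JI/v$. Hence $D\sim3(JI/2)^{2/3}=(3J^2/2\pi)^{1/3}$.

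\medskip\noindent\textbf{Example 4.} For $\alpha=0$, formula \eqref{eq:D} has $J/2$ untied controls. For $\alpha=1$, every vector in $N$ is constant on $A$. These facts give the two lower bounds.

Now apply Lemma~\ref{lem:waist} with $m=2$ and the subdifferentials of the two norms at $\omega^0$. The union of the sets $\Lambda_\tau$ is
\[
M=\{p:\text{ for some }a\ge0,\ \ p_j\ge a\text{ on }A\text{ and }|p_j|\le a\text{ off }A\}.
\]
Take $x=\sqrt{2\log J}$, $v=x/\gamma$ and $a=bv$. Each coordinate contributes at most $2\psi(x)\le1/J$, so
\[
D(M)\le2\gamma^{-2}\log J+1 .
\]
By the lemma, some $\tau=(\tau_1,\tau_2)$ has $D(\Lambda_\tau)=O(\log J)$. For large $J$, both entries of $\tau$ are positive, by the two lower bounds. For $\alpha=\tau_1/(\tau_1+\tau_2)$, the cone $N$ contains $\Lambda_\tau$, so $D=O(\log J)$.

\end{document}
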